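# Spurious Stationarity under Information Enrichment: Error Rates of the BIC-Tuned Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract.*** The information-enriched adaptive Lasso of Arnold and Reinschlüssel rescales the penalty on the lagged level in a Dickey–Fuller regression by a spurious-regression statistic. We ask how fast its probability of declaring a unit root process stationary vanishes under BIC tuning. With OLS weights, the decay is at least polynomial in the sample size $T$. With the enriched weight, and given six moments, this holds if and only if the errors follow a finite-order autoregression. For every invertible ARMA error process with a moving average part, the probability is $\exp\{-(\log T)^{2/5+o(1)}\}$. The cause is the null distribution of the enriched activation knot, whose logarithmic tail is asymptotic to $-\frac58(q_\alpha x)^{2/5}$, for an explicit $q_\alpha$, instead of $-x/2$. For such errors, OLS weights with a smaller penalty make asymptotically fewer spurious selections and detect roots closer to unity.

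## 1 Introduction

The adaptive Lasso (Zou, 2006) turns the choice between a stationary and an integrated autoregression into a variable selection problem. Kock (2016) proves that BIC tuning makes this choice consistently in sparse augmented Dickey–Fuller (ADF) regressions. Reichold and Schneider (2025) derive limiting selection probabilities and detectable local rates for given penalty sequences in cointegrating regressions. Gonzalo and Pitarakis (2025) prove consistency of an information criterion for the order of integration of adaptive Lasso residuals.

Arnold and Reinschlüssel (2024a) multiply the OLS-based weight of the lagged level by the quantile range statistic of Herwartz and Siedenburg (2010). They call the result the adaptive Lasso with information enrichment (ALIE) and compare it with Kock's estimator (AL). In their simulations, ALIE detects stationarity more often and, in small samples, selects it spuriously less often. They explain the second finding through a model in which independent enriching statistics move the activation knot towards zero. Later work uses the knot as a test statistic (Arnold & Reinschlüssel, 2024b, 2024c).

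These results leave open at which significance level BIC-tuned ALIE operates. To our knowledge, no rate is available for its spurious activation probability, and the cited consistency results for BIC-tuned AL and ALIE exclude moving average errors.

We show that the answer depends on whether the lag polynomial is finite. If it is not, some lag coefficients lie at the edge of detectability, and BIC keeps the penalty near $\log T$ to accommodate them. The lagged level is then selected whenever its knot exceeds this penalty, however little it improves the fit. Enrichment makes the null tail of the knot much heavier. Consequently, with moving average errors, the ratio of ALIE's spurious activation probability to AL's grows at least like a power of $T$.

The tail calculation builds on the $L_2$ small ball theory of integrated Brownian motion (Chen & Li, 2003; Gao et al., 2003). It additionally requires the joint behaviour of two norms and a quantile functional. For the tuning problem, we extend the thresholding form of the adaptive Lasso in orthogonal designs (Pötscher & Schneider, 2009) to correlated lags, up to constants.

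Section 2 gives the setting, Section 3 the results, and Section 4 concludes. All proofs are in the Appendix.

We write $L:=\log T$. The positive constants $C$ and $\kappa$ may depend on the error process and on fixed tuning constants, and may change between occurrences. An event holds *with high probability* (w.h.p.) if its complement has probability $O(T^{-\kappa})$ for some $\kappa$. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L_2[0,1]$ norm, and $\asymp$ denotes equality up to bounded positive factors.

## 2 Selecting the lagged level by the adaptive Lasso

Consider
$$y_t=(1-c/T)\,y_{t-1}+u_t,\qquad t=1-p,\dots,T,\qquad y_{-p}=0,$$
where $0\le c=c_T\le L^2$. The unit root case is $c=0$.

**Assumption 1** (Linear process errors). *$u_t=\sum_{j\ge0}\phi_j\varepsilon_{t-j}$ with $\phi_0=1$, $\sum_j j|\phi_j|<\infty$ and $\phi(z):=\sum_j\phi_jz^j\ne0$ for $|z|\le1$. The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment.*

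This is the error assumption of Arnold and Reinschlüssel (2024a). Define the lag coefficients by $1/\phi(z)=1-\sum_{j\ge1}\delta_jz^j$.

**Assumption 2** (Lag order). *$p\asymp T^a$ and $\delta_j=O(j^{-\beta})$, where $\beta>2$ and $1/(2\beta-1)<a<1/3$.*

All causal and invertible ARMA errors satisfy Assumption 2 under Schwert's rule, $a=1/4$. We distinguish three kinds of errors:

- *sparse* errors have only finitely many non-zero $\delta_j$;
- *proper ARMA* errors have rational $\phi$ and are not sparse;
- *regular* errors satisfy $|\delta_j|\asymp j^d\vartheta^j$ for large $j$, with $d\in\mathbb R$ and $0<\vartheta\le1$.

MA(1) errors are both regular and proper ARMA.

Let $\hat\rho,\hat\delta_j,\hat\sigma^2$ be the OLS estimates from the ADF($p$) regression. For a statistic $J\ge0$, let $(\hat\rho_\lambda,\hat\delta_\lambda)$ minimise
$$\sum_{t=1}^T\Big(\Delta y_t-\dot\rho y_{t-1}-\sum_{j=1}^p\dot\delta_j\Delta y_{t-j}\Big)^2+2\lambda\Big(J\frac{|\dot\rho|}{|\hat\rho|}+\sum_{j=1}^p\frac{|\dot\delta_j|}{|\hat\delta_j|}\Big).$$
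A coefficient whose OLS estimate is zero is fixed at zero. With $\mathrm{RSS}_\lambda$ the residual sum of squares and $N(\lambda)$ the number of non-zero coefficients, $\hat\lambda$ is any minimiser over $\lambda\ge0$ of
$$\mathrm{BIC}(\lambda):=T\log \mathrm{RSS}_\lambda+N(\lambda)L .$$
The selected model is scale invariant, so we set $\sigma=1$.

AL uses $J=1$. ALIE uses $J=J_\alpha$, obtained as follows. Put $\hat\omega:=\hat\sigma/|1-\sum_j\hat\delta_j|$, and regress $y_t/\hat\omega$ on each of $R$ independently simulated standard Gaussian random walks. Then $J_\alpha$ is the distance between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of the slopes. We fix $\alpha\in(0,1)$ and assume $R\ge L$.

Our main objects are $\pi_T^{\mathrm{AL}}$ and $\pi_T^{\mathrm{ALIE}}$, the respective values of $\mathrm P(\hat\rho_{\hat\lambda}\ne0)$ when $c=0$.

## 3 Spurious activation under information enrichment

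### 3.1 The null tail of the activation knot

Let $W$ and $Q$ be independent standard Brownian motions. For fixed $f\in L_2[0,1]$, let $\mathcal J(f)$ be twice the $(1-\alpha)$-quantile of $|\langle f,Q\rangle|/\|Q\|^2$. The null limits of the knots of $y_{t-1}$ for AL and ALIE are (Arnold & Reinschlüssel, 2024c, eq. (8))
$$\mathcal H:=\frac{(W(1)^2-1)^2}{4\|W\|^2},\qquad \breve{\mathcal H}:=\frac{\mathcal H}{\mathcal J(W)} .$$

Put $\theta_k:=(k-\frac12)\pi$, $\psi_k(r):=\sqrt2\sin\theta_kr$ and
$$|f|_*^2:=\int_0^1\Big(\int_r^1f\Big)^2\mathrm dr=\sum_{k\ge1}\langle f,\psi_k\rangle^2/\theta_k^2 .$$
Write $|f|_{\le K}^2$ and $|f|_{>K}^2$ for the two parts of this series. Define $q_\alpha$ by $\mathrm P(|Z|\le q_\alpha\|Q\|^2)=1-\alpha$, where $Z\sim N(0,1)$ is independent of $Q$.

**Lemma 1** (The quantile range).

1. *$|f|_*/C\le\mathcal J(f)\le C|f|_*$ for all $f$.*
2. *For each $\eta\in(0,q_\alpha)$ there are $K$ and $C_\eta$ such that, for all $f$,*
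$$2(q_\alpha-\eta)|f|_{>K}\le\mathcal J(f)\le2(q_\alpha+\eta)|f|_{>K}+C_\eta|f|_{\le K}.$$

*Proof.* See the Appendix.

Thus the enriching statistic measures the size of the *cumulated* series, which is small when a path oscillates.

**Theorem 1** (Knot tails). *As $x\to\infty$,*
$$\log \mathrm P(\mathcal H>x)\sim-\frac x2,\qquad \log \mathrm P(\breve{\mathcal H}>x)\sim-\frac58\,(q_\alpha x)^{2/5}.$$

*Proof.* See the Appendix.

The first relation is the familiar normal-type tail of the Dickey–Fuller ratio (cf. Abadir, 1995) and is included for comparison. The second shows that enrichment raises all sufficiently extreme null quantiles, for every $\alpha$. The quantile ordering used in Theorem 4 of Arnold and Reinschlüssel (2024a) therefore fails in the ADF model at all small levels. These are the levels that consistent tuning reaches.

### 3.2 The penalty selected by BIC

Let $\mathcal A_\lambda\subseteq\{1,\dots,p\}$ collect the lags with non-zero coefficients at $\lambda$. Assumptions 1 and 2 are maintained from here on.

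**Lemma 2** (Approximate thresholding). *There is $C_0\ge2$ such that, w.h.p., for all $J\ge0$ and $\lambda\ge1$,*
$$\{j:T\hat\delta_j^2>C_0\lambda\}\subseteq\mathcal A_\lambda\subseteq\{j:T\hat\delta_j^2\ge\lambda/C_0\}.$$

*Proof.* See the Appendix.

Lemma 2 requires neither sparsity nor an irrepresentable condition. It allows us to locate the minimiser of BIC.

**Proposition 1** (Order of the tuned penalty). *The following bounds hold w.h.p., simultaneously for all $J\ge0$.*

1. *$\hat\lambda\ge L/C$.*
2. *If the errors are not sparse, then $\hat\lambda\le CL$ along a deterministic subsequence of sample sizes. For regular errors, no subsequence is needed.*
3. *For proper ARMA errors, $\hat\lambda\le L\exp(C\sqrt{\log L})$.*

*Proof.* See the Appendix.

In non-sparse models, the lags therefore determine the order of the penalty, whatever weight is attached to $y_{t-1}$.

### 3.3 Spurious activation probabilities

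The next theorem is our main result.

**Theorem 2** (Spurious activation).

1. *$\pi_T^{\mathrm{AL}}=O(T^{-\kappa})$ and $\pi_T^{\mathrm{ALIE}}=O(\exp\{-L^{2/5}/C\})$.*
2. *If the errors are not sparse, then $\pi_T^{\mathrm{ALIE}}\ge\exp\{-CL^{2/5}\}$ for infinitely many $T$. For regular errors this holds for all large $T$.*
3. *For proper ARMA errors, $\pi_T^{\mathrm{ALIE}}=\exp\{-L^{2/5+o(1)}\}$.*
4. *If the errors are sparse and $\mathrm E\varepsilon_t^6<\infty$, then $\pi_T^{\mathrm{ALIE}}=O(T^{-\kappa})$.*

*Proof.* See the Appendix.

Part 1 shows that both procedures recognise a unit root consistently without sparsity. By parts 2 and 4, given six moments, ALIE does so at a polynomial rate *if and only if* the errors are sparse. An arbitrarily small fixed moving average coefficient destroys that rate.

The direction agrees with Section 4.5 of Arnold and Reinschlüssel (2024a), where AL overtakes ALIE under MA(1) errors in the larger samples. The gap there is slight, which is compatible with rates that depend on $T$ only through $\log T$.

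Their Remark 1 proposes the functionals of Stock (1999) as alternative enriching statistics. Any such functional that vanishes continuously at zero has the same drawback. Let $Y_T(r):=y_{\lfloor Tr\rfloor}/(\hat\omega\sqrt T)$.

**Corollary 1** (Other enriching statistics). *Let $J=F(Y_T)$, where $F\ge0$ is measurable and $F(f)\to0$ as $\sup|f|\to0$. If $c=0$ and the errors are not sparse, then*
$$\limsup_{T\to\infty}\frac{\log \mathrm P(\hat\rho_{\hat\lambda}\ne0)}{\log T}=0 .$$

*Proof.* See the Appendix.

### 3.4 Power against roots near unity

**Theorem 3** (Detection). *Let the errors be regular or proper ARMA.*

1. *BIC-tuned ALIE selects $y_{t-1}$ with probability tending to 0 if $c=o(L^{1/2})$, and to 1 if $c\ge L^{1/2+\epsilon}$ for some $\epsilon>0$.*
2. *For BIC-tuned AL, this probability tends to 0 if $c=o(L)$.*
3. *Fix $\upsilon\in(2/5,1/2)$ and run AL with $\lambda=\hat\sigma^2L^\upsilon$. Its spurious activation probability is $\exp\{-(\frac12+o(1))L^\upsilon\}=o(\pi_T^{\mathrm{ALIE}})$. It selects $y_{t-1}$ with probability tending to 1 if $c\ge3L^\upsilon$.*

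*Proof.* See the Appendix.

Parts 1 and 2 confirm a power advantage of ALIE under BIC tuning. Part 3 shows that OLS weights can obtain a larger advantage at a smaller level. For $3L^\upsilon\le c=o(L^{1/2})$, the rule in part 3 has limiting power one, whereas ALIE has limiting power zero.

## 4 Conclusion

Information enrichment replaces the exponential null tail of the activation knot by a stretched exponential one. Under sparsity, BIC shields the selection from this tail. With moving average errors it does not, and the spurious activation probability decays more slowly than any power of $T$.

These results are asymptotic and do not contradict the reported gains in small samples or at a fixed 5% level. We have treated unit weight exponents and models without deterministic terms. Detrending, and the constants in Theorem 2, remain to be studied.

## Appendix: Proofs

We follow the order of the main text. Two auxiliary lemmas precede the proof of Lemma 2.

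**Proof of Lemma 1.** Write $Q=\sum_kN_k\psi_k/\theta_k$ with i.i.d. standard normal $N_k$. Put $D:=\|Q\|^2$ and $D_K:=\sum_{k\le K}N_k^2/\theta_k^2$.

1. For $f\neq0$, the ratio $\langle f,Q\rangle/|f|_*$ is standard normal. Also, $D\in(0,\infty)$ has a law free of $f$. A union bound gives both quantile bounds.

2. Given $N_1,\dots,N_K$, the variable $\langle f,Q\rangle$ is normal with standard deviation $|f|_{>K}$, which we may take to be positive. A centred interval is most probable when the mean is zero. Hence
$$\mathrm P\big(|\langle f,Q\rangle|\le(q_\alpha-\eta)|f|_{>K}D\big)\le \mathrm P(D-D_K>\epsilon)+\mathrm P\big(|Z|\le(q_\alpha-\eta)(D+\epsilon)\big).$$
This is below $1-\alpha$ for small $\epsilon$ and large $K$. Conversely, the event $|\langle f,Q\rangle|\le\{(q_\alpha+\eta)|f|_{>K}+C_\eta|f|_{\le K}\}D$ has probability at least
$$\mathrm P\big(|Z|\le(q_\alpha+\eta)D_K\big)-\mathrm P\big(|Z|>C_\eta^{1/2}\big)-\mathrm P\big(D<C_\eta^{-1/2}\big),$$
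which exceeds $1-\alpha$ for large $K$ and $C_\eta$. ∎

Let $W_c$ solve $\mathrm dW_c=-cW_c\,\mathrm dr+\mathrm dW$ with $W_c(0)=0$, and define $\mathcal H_c$ as $\mathcal H$ with $W_c$ in place of $W$. As $c\to\infty$, we have $c\|W_c\|^2\to\frac12$ and $W_c(1)\to0$ in probability. Since $c\int_r^1W_c=W(1)-W(r)-W_c(1)+W_c(r)$, it follows that
$$\mathcal H_c/c\xrightarrow{p}\tfrac12,\qquad c\,|W_c|_*\xrightarrow{p}\|W(1)-W\|. \tag{A1}$$

**Proof of Theorem 1.** Put $s:=W(1)^2$ and $v:=\|W\|^2$, and fix a small $\eta>0$.

*(a) Tail of $\mathcal H$.* By Girsanov's theorem, $\exp\{h(1-s)/2-h^2v/2\}$ is the density of the law of $W_h$, so it has mean one for all real $h$. Markov's inequality with $h=\pm\sqrt{x/v_1}$ gives
$$\mathrm P\big(\mathcal H>x,\ v_1\le v\le(1+\eta)v_1\big)\le2e^{-(1-\eta)x/2}.$$
The interval $[x^{-2},x^2]$ is covered by $O(\log x)$ such ranges, and $v$ falls outside it with probability $O(e^{-x^2/C})$. This proves the upper bound.

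Under the law of $W_h$ with $h=2(1+\eta)x$, the event $\mathcal H>x$ has probability tending to one by (A1). The log density is then $h/4+o_p(h)$, which proves the lower bound.

*(b) A Chernoff bound.* Write $W=\sum_kZ_k\psi_k/\theta_k$ and take $K$ from Lemma 1. Let
$$n:=((q_\alpha-\eta)x)^{2/5},\qquad X_1:=n\sum_{k>K}\frac{Z_k^2}{\theta_k^2},\qquad X_2:=n^3|W|_{>K}^2=n^3\sum_{k>K}\frac{Z_k^2}{\theta_k^4}.$$
For $B\ge0$ and $A>-2B$,
$$\log \mathrm E\,e^{-n(AX_1+B^2X_2)/2}=-\frac12\sum_{k>K}\log\Big(1+\frac{An^2}{\theta_k^2}+\frac{B^2n^4}{\theta_k^4}\Big)=-\frac n2\sqrt{A+2B}+o(n).$$
The last step is a Riemann sum approximation. To evaluate the integral, factor $1+A/w^2+B^2/w^4=(1+z_1^2/w^2)(1+z_2^2/w^2)$ with $\operatorname{Re}z_i\ge0$. Then use $\int_0^\infty\log(1+z^2/w^2)\,\mathrm dw=\pi z$ and $z_1+z_2=\sqrt{A+2B}$.

For $A\ge0$, we obtain
$$\mathrm P(X_1\le x_1,\ X_2\le x_2)\le e^{-nI+o(n)},\qquad I:=\tfrac12\big(\sqrt{A+2B}-Ax_1-B^2x_2\big). \tag{A2}$$
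For $A<0$, the same bound holds for the event $\{X_1\ge x_1,\ X_2\le x_2\}$.

*(c) Upper bound on $\{s\le2\}$.* Here $\mathcal H\le1/(4v)$, so $\breve{\mathcal H}>x$ and Lemma 1 imply $X_1^2X_2<1/64$. We apply (A2) in three ranges.

- If $X_1\le1/5$, take $A=25/4$ and $B=0$. Then $I=5/8$.
- If $X_1\ge2/7$, then $X_2\le1/5$. Take $A=0$ and $B=3/2$. Then $I>0.64$.
- Cover the remaining range by finitely many intervals $[w,w+\eta]$ with $1/5\le w\le2/7$. On each, $X_2\le1/(64w^2)$. Take $B=64w^3$ and $A=1/(4w^2)-2B\in[0,25/4]$. Then
$$I\ge\frac1{8w}+32w^4-4\eta\ge\frac58-4\eta,$$
since the minimum over $w$ is attained at $1/4$.

*(d) Upper bound on $\{s>2\}$.* For $h>0$, the Cameron–Martin formula gives
$$\mathrm E\,e^{hs/4-h^2v/2}=(\cosh h-\tfrac12\sinh h)^{-1/2}\le2e^{-h/2}.$$
Choosing $h=5n/4$ yields $\mathrm P(s>2,\ nv\le4/5)\le2e^{-5n/8}$. By (a), $\mathrm P(\mathcal H>5n/4)=e^{-5n/8+o(n)}$.

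Outside these two events, $\breve{\mathcal H}>x$ forces $\mathcal J(W)<5n/(4x)$. Lemma 1 then gives $X_2\le25/64<2/5$ and
$$nv-X_1\le n\theta_K^2|W|_*^2=O(n^{-2}).$$
Hence $X_1\ge3/4$ for large $n$. Now (A2) with $A=-1$ and $B=1$ gives $I=0.675$.

Together, (c) and (d) prove the upper bound as $\eta\downarrow0$.

*(e) Lower bound.* Now let $n:=((q_\alpha+2\eta)x)^{2/5}$. Under a new law, let the $Z_k$ be independent $N(0,(1+n^2/\theta_k^2)^{-2})$. Its density is
$$\cosh(n)\exp\{-n^2v-n^4|W|_*^2/2\}.$$
Under this law,
$$\mathrm Ev=\sum_k\frac{\theta_k^2}{(\theta_k^2+n^2)^2}\sim\frac1{4n},\qquad \mathrm E|W|_*^2=\sum_k\frac1{(\theta_k^2+n^2)^2}\sim\frac1{4n^3},$$
and both variables have relative variance $O(1/n)$. Moreover, $\mathrm Es=2\mathrm Ev\to0$ and $\mathrm E|W|_{\le K}^2\le Kn^{-4}$.

Thus $\mathcal H/n\to1$ in probability and, by Lemma 1, $n^{3/2}\mathcal J(W)\le q_\alpha+\eta+o_p(1)$. So $\breve{\mathcal H}>x$ with probability tending to one. The log density is $n-n/4-n/8+o_p(n)$. Changing measure gives $\mathrm P(\breve{\mathcal H}>x)\ge e^{-5n/8+o(n)}$. Let $\eta\downarrow0$. ∎

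**Notation for the regression.** We write $X\preceq a_T$ if, for each $\epsilon>0$, $|X|\le T^\epsilon a_T$ w.h.p. By Markov's inequality, $\mathrm E|X|\le CL^Ca_T$ suffices. All bounds are uniform in $c\le L^2$.

Let $\omega:=\phi(1)>0$, $\mathbf y:=(y_0,\dots,y_{T-1})'$ and $\mathbf u_t:=(u_{t-1},\dots,u_{t-p})'$. Define
$$\Gamma:=\mathrm E\,\mathbf u_t\mathbf u_t',\qquad\hat\Gamma:=\frac1T\sum_t\mathbf u_t\mathbf u_t',\qquad V:=\frac1{\sqrt T}\sum_t\mathbf u_t\varepsilon_t,\qquad\mu_j:=\sqrt T\delta_j .$$
By Assumption 1, the eigenvalues of $\Gamma=(\gamma_{j-k})$ lie in $[1/C,C]$, and $\sum_h|h\gamma_h|<\infty$.

Rescale the regressors to $y_{t-1}/\|\mathbf y\|$ (index 0) and $\Delta y_{t-j}/\sqrt T$ (index $j$). Their Gram matrix and the OLS coefficients are
$$\mathbf G=\begin{pmatrix}1&g'\\g&G\end{pmatrix},\qquad U_0=\|\mathbf y\|\hat\rho,\qquad U_j=\sqrt T\hat\delta_j .$$
A subscript $+$ selects the coordinates $1,\dots,p$.

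**Lemma A1.** *On a suitable probability space:*

1. *$\|\hat\Gamma-\Gamma\|+\|G-\Gamma\|\preceq p/\sqrt T$, $\ \|g\|\preceq\sqrt{p/T}$ and $|U_0|+1/|W_c|_*\preceq1$.*
2. *W.h.p., each of $\|U_+-\mu-\Gamma^{-1}V\|$, $|U_0^2-\mathcal H_c|$, $|\mathrm{RSS}_0/T-1|$ and $\sup|Y_T-W_c|$ is at most $T^{-\kappa}$.*
3. *W.h.p., $|W_c|_*/C\le J_\alpha\le C|W_c|_*$.*

**Proof.** *Coupling.* Sakhanenko (1985) provides $W$ with
$$\mathrm E\max_{t\le T}\Big|\sum_{i=1}^t\varepsilon_i-\sqrt T\,W(t/T)\Big|^4\le CT .$$
Let $\tilde y_t=(1-c/T)\tilde y_{t-1}+\varepsilon_t$ with $\tilde y_0=0$. By summation by parts, the map from partial sums to this autoregressive filter has norm at most 2 for the maximum norm. The Beveridge–Nelson decomposition and $\mathrm Ey_0^4\le Cp^2$ therefore give $\mathrm E\max_{0\le t\le T}|y_t-\omega\tilde y_t|^4\le CT$. Using $W_c(r)=W(r)-c\int_0^re^{-c(r-w)}W(w)\,\mathrm dw$, we obtain
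$$\sup_r\big|y_{\lfloor Tr\rfloor}/(\omega\sqrt T)-W_c(r)\big|\preceq T^{-1/4}. \tag{A3}$$

Next, $\|W_c\|\ge|W_c|_*\ge|\langle W_c,\psi_1\rangle|/\theta_1$. The inner product is normal with standard deviation at least $1/(C(1+c))$. Hence $1/|W_c|_*\preceq1$ and $T/\|\mathbf y\|\preceq1$.

*Gram matrix.* A quadratic form in the innovations has variance at most $C$ times its squared Frobenius norm. This yields $\mathrm E\|\hat\Gamma-\Gamma\|^2\le Cp^2/T$ and $\mathrm E(\sum_ty_{t-1}u_{t-j})^2\le CT^2$. Since $\Delta y_t-u_t=-(c/T)y_{t-1}$, the matrices $(\Delta y_{t-j})$ and $(u_{t-j})$ differ by $\preceq\sqrt p$ in Frobenius norm. The bounds on $G$ and $g$ follow.

*Scores.* Direct substitution gives
$$\Delta y_t-\sum_{j\le p}\delta_j\Delta y_{t-j}=\varepsilon_t-\frac{c}{\omega T}y_{t-1}+r_t, \tag{A4}$$
$$r_t:=\sum_{j>p}\delta_j\Big(u_{t-j}-\frac cTy_{t-1}\Big)-\frac cT\sum_{j\le p}\delta_j(y_{t-1}-y_{t-1-j}).$$
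By Assumption 2, $\mathrm E\sum_tr_t^2\le C(Tp^{1-2\beta}+c^2p^{2-2\beta}+c^2/T)=O(T^{-\kappa})$.

Let $(\tau,\tilde V')'$ collect the inner products of (A4) with the rescaled regressors. The martingales $\sum_t(\Delta y_{t-j}-u_{t-j})\varepsilon_t$ have variance at most $Cc^2$. With the preceding bounds, this gives $\|\tilde V-V\|\le T^{-\kappa}$ w.h.p.

Replacing $y$ by $\omega\tilde y$ changes $\sum_ty_{t-1}(\varepsilon_t-cy_{t-1}/(\omega T))$ by $\preceq T^{3/4}$ and turns it into
$$\omega\sum_t\tilde y_{t-1}\Delta\tilde y_t=\frac\omega2\Big(\tilde y_T^2-\sum_t(\Delta\tilde y_t)^2\Big).$$
Since $\sum_t(\Delta\tilde y_t)^2-T\preceq\sqrt T$, (A3) gives $\tau\preceq1$ and $|\tau^2-\mathcal H_c|\le T^{-\kappa}$ w.h.p.

*OLS estimates.* The normal equations are
$$U_0+g'(U_+-\mu)=\tau,\qquad gU_0+G(U_+-\mu)=\tilde V .$$
As $\|V\|\preceq\sqrt p$, they give successively
$$\|U_+-\mu\|\preceq\sqrt p,\qquad U_0-\tau\preceq p/\sqrt T,\qquad\|U_+-\mu-\Gamma^{-1}\tilde V\|\preceq p^{3/2}/\sqrt T .$$
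Also $\mathrm{RSS}_0-T\preceq\sqrt T$ and $\sum_{j\le p}(\hat\delta_j-\delta_j)\preceq p/\sqrt T$. Thus $|\hat\omega-\omega|\le T^{-\kappa}$ w.h.p. Since $a<1/3$, parts 1 and 2 follow.

*The quantile range.* Given the data, a simulated slope is symmetric and has the form $s_TZ/D_T$. Here $Z$ is standard normal, $D_T\xrightarrow{d}D$ has a law free of the data, and
$$s_T^2=\hat\omega^{-2}T^{-4}\sum_{i=1}^T\Big(\sum_{t=i}^Ty_t\Big)^2 .$$
By parts 1 and 2, $s_T/|W_c|_*\in[\frac12,2]$ w.h.p. For large $C$, the slope exceeds $s_T/C$ with conditional probability at least $(1+\alpha)/4$. It exceeds $Cs_T$ with conditional probability at most $\alpha/4$. Hoeffding's inequality and $R\ge L$ give part 3. ∎

We use two martingale results. Let $X_t$ be martingale differences with sum $S$ and total conditional variance $\langle S\rangle$. Freedman's (1975) inequality for supermartingales (see Fan et al., 2012), applied to $\min(X_t,m)$, gives
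$$\mathrm P\big(S\ge x,\ \langle S\rangle\le s^2,\ \max_tX_t\le m\big)\le\exp\Big\{-\frac{x^2}{2(s^2+xm)}\Big\}. \tag{A5}$$
If $\mathrm ES^2=1$, Heyde and Brown (1970) bound the Kolmogorov distance of $S$ from $N(0,1)$ by $C\{\sum_t\mathrm EX_t^4+\mathrm E(\langle S\rangle-1)^2\}^{1/5}$.

**Lemma A2.**

1. *W.h.p., $\max_{1\le j\le p}|U_j-\mu_j|\le C\sqrt L$.*
2. *For each $\eta_1>0$ there are $\eta_2\in(0,\eta_1)$ and $\kappa\in(0,a)$ such that, w.h.p.,*
$$\#\{j\ge1:U_j^2\ge\eta_1L\}\le pT^{-2\kappa},\qquad\#\{j\ge1:U_j^2>\eta_2L\}\ge pT^{-\kappa}.$$

**Proof.** Put $\xi:=\Gamma^{-1}V$. For $w\in\mathbb R^p$, the martingale $w'V$ has conditional variance $w'\hat\Gamma w$, and its increments satisfy $\sum_t\mathrm EX_t^4\le C\|w\|^4/T$.

1. Apply (A5) to $\pm\xi_j$ with $m=L^{-1/2}$, on the event $\|\hat\Gamma\|\le C$. For each $j$, some increment exceeds $m$ in modulus with probability at most $CL^2/T$. A union bound and Lemma A1 give the claim.

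2. If $w'\Gamma w=1$, the Heyde–Brown bound for $w'V$ is at most $C(p^2/T)^{1/5}\le CT^{-1/15}$. The variances of the $\xi_j$ lie in $[1/C,C]$. Only $O(T^{1/(2\beta)})$ indices have $|\mu_j|>1$, and $1/(2\beta)<a$. Markov's inequality and Lemma A1 now give the first count for some $\kappa>0$ with $2\kappa<a-1/(2\beta)$.

For the second count, take a smooth $f:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Set $F_j:=f(\xi_j-\sqrt{\eta_2L}-4)$. For small $\eta_2$, the normal approximation gives $\mathrm EF_j\ge T^{-C\eta_2}/C$.

For centred laws of unit variance, the $L_1$ distance between the distribution functions is at most $C$ times the square root of the Kolmogorov distance. Hence, for all $w$,
$$\big|\mathrm Ee^{\mathrm iw'V}-e^{-w'\Gamma w/2}\big|\le C\|w\|T^{-1/30}.$$
Fourier inversion of $f$ yields $|\mathrm{Cov}(F_j,F_k)|\le C(T^{-1/30}+|(\Gamma^{-1})_{jk}|)$. Therefore
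$$\mathrm{Var}\Big(p^{-1}\sum_jF_j\Big)\le C\big(T^{-1/30}+p^{-1/2}\big).$$
For small $\eta_2$, Chebyshev's inequality gives $\sum_jF_j\ge2pT^{-\kappa}$ w.h.p. Finally, w.h.p. every $j$ with $F_j>0$ and $|\mu_j|\le1$ has $U_j^2>\eta_2L$. ∎

The next two proofs are deterministic on high-probability events from Lemmas A1 and A2 that do not involve $J$.

**Proof of Lemma 2.** Let $b=b(\lambda)$ be the rescaled Lasso solution, and define
$$e:=U-b,\qquad z:=\mathbf Ge,\qquad\ell(\lambda):=e'\mathbf Ge=\mathrm{RSS}_\lambda-\mathrm{RSS}_0 .$$
The first-order conditions give $b_jz_j\ge0$ for $j\ge0$. They also give $|U_jz_j|\le\lambda$ for $j\ge1$, with equality on $\mathcal A_\lambda$. Thus $e_jz_j\le\lambda$ for $j\ge1$, and $e_0z_0\le U_0z_0$. Summing, we obtain
$$\|e\|\le C\big(\sqrt{p\lambda}+|U_0|\big). \tag{A6}$$
Put $\bar\lambda:=\max(\lambda,1)$. Lemma A1, (A6) and $a<1/3$ imply $\|z_+-\Gamma e_+\|\le\bar\lambda^{1/2}$.

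We localise the estimate by the conjugation device of Combes and Thomas (1973). Fix a lag $i$ and let $M:=\operatorname{diag}(m_j)$ with $m_j:=(1+\epsilon|j-i|)^{-1}$. Since $|m_j/m_k-1|\le\epsilon|j-k|$, the Schur test gives
$$\|M\Gamma M^{-1}-\Gamma\|\le\epsilon\sum_h|h\gamma_h| .$$
For a small fixed $\epsilon$, we have $\sum_jm_j^2\le C$ and
$$\|Me_+\|^2/C\le\sum_{j\ge1}m_j^2e_j(\Gamma e_+)_j\le C\lambda+\bar\lambda^{1/2}\|Me_+\| .$$
So $e_i^2\le\|Me_+\|^2\le C\bar\lambda$. As $\sum_h|\gamma_h|<\infty$, there is $C_0\ge2$ with
$$\max_{j\ge1}\max(e_j^2,z_j^2)\le C_0\bar\lambda\qquad\text{for all }\lambda\ge0. \tag{A7}$$
An inactive lag has $e_j=U_j$, and an active lag has $|z_j|=\lambda/|U_j|$. Both inclusions follow. ∎

We record three further facts about the path.

First, $\mathrm{BIC}(\hat\lambda)\le\mathrm{BIC}(0)$ gives $\ell(\hat\lambda)\le2(p+1)L$. By the mean value theorem, whenever $\ell(\lambda)=o(T)$,
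$$\ell(\hat\lambda)-\ell(\lambda)\le(1+o(1))\,L\,\{N(\lambda)-N(\hat\lambda)\}. \tag{A8}$$

Second, $b_0$ is obtained by soft-thresholding $U_0+g'e_+$, so that
$$\hat\rho_\lambda\ne0\iff H_T(\lambda):=|U_0|\,|U_0+g'e_+|>\lambda J. \tag{A9}$$
Both at $\hat\lambda$ and uniformly in $\lambda\le L$, we have $\|e\|\preceq\sqrt p$ and thus $g'e_+\preceq p/\sqrt T$. At these penalties, $|e_0|+|z_0|\preceq1$, and $|H_T(\lambda)-\mathcal H_c|\le T^{-\kappa}$ w.h.p.

Third, let $\lambda'<\lambda$ and $d:=b(\lambda')-b(\lambda)$. The weighted $\ell_1$ norm of $b(\lambda)$ is non-increasing in $\lambda$, so the first-order conditions give $d'z(\lambda')\ge0$. Hence
$$\ell(\lambda)-\ell(\lambda')=d'\mathbf Gd+2d'z(\lambda')\ge\|z(\lambda)-z(\lambda')\|^2/C. \tag{A10}$$

**Proof of Proposition 1.** *Part 1.* Let $\lambda_*:=L/(32C_0)$ and apply Lemma A2 with $\eta_1:=1/(32C_0^2)$. Suppose $\hat\lambda\le\eta_2L/C_0$. By (A7),
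$$N(\hat\lambda)\ge pT^{-\kappa},\qquad N(\lambda_*)\le1+pT^{-2\kappa}=o(N(\hat\lambda)).$$
Consider the identity
$$\ell(\lambda_*)-\ell(\hat\lambda)=\{e(\lambda_*)-e(\hat\lambda)\}'\{z(\lambda_*)+z(\hat\lambda)\}.$$
Lags inactive at both penalties contribute nothing. Each other lag contributes at most $4C_0\lambda_*=L/8$, and index 0 contributes $\preceq1$. The difference is therefore at most $(\frac18+o(1))LN(\hat\lambda)$. But (A8) requires it to be at least $(1-o(1))LN(\hat\lambda)$, a contradiction.

*A counting inequality.* Let $KL\le x\le\hat\lambda$, where $K$ is any sufficiently large constant. By Lemma A2, $U_j^2/\mu_j^2\in[\frac12,2]$ whenever either square is at least $x/(8C_0^2)$. Hence
$$\mathcal B:=\{j:\mu_j^2\ge x,\ U_j^2\le C_0\hat\lambda\}\supseteq\{j:x\le\mu_j^2\le\hat\lambda\}.$$
Put $\lambda_k:=2^{-k}\hat\lambda$. Each $j\in\mathcal B$ has an index $k\ge1$ with $C_0\lambda_k<U_j^2\le2C_0\lambda_k$. Then $\lambda_k\ge x/(4C_0)$, and $j$ is active at $\lambda_k$. Thus
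$$\{z_j(\lambda_k)-z_j(\lambda_{k+1})\}^2\ge\frac{\lambda_k^2}{4U_j^2}\ge\frac x{32C_0^2}.$$
Summing (A10) over $k$ gives $\ell(\hat\lambda)-\ell(\lambda_\circ)\ge x|\mathcal B|/C$, where $\lambda_\circ:=x/(8C_0)$.

A lag active at $\lambda_\circ$ but not at $\hat\lambda$ satisfies $x/(8C_0^2)\le U_j^2\le C_0\hat\lambda$. It therefore lies in $\mathcal B$ or has $x/K\le\mu_j^2<x$. By (A8),
$$x|\mathcal B|/C\le2L\big(1+|\mathcal B|+\#\{j:x/K\le\mu_j^2<x\}\big).$$
Since $x\ge KL$, the term $2L|\mathcal B|$ can be absorbed on the left.

Define the deterministic quantities
$$\nu_i:=\#\{j\ge1:K^{-i}\le\delta_j^2<K^{1-i}\},\qquad x_i:=TK^{-i}.$$
For large $T$, all lags with $T\delta_j^2\ge1$ satisfy $j\le p$. We conclude that
$$x_i\ge KL\ \text{ and }\ \hat\lambda\ge Kx_i\quad\Longrightarrow\quad x_i\nu_i\le KL(1+\nu_{i+1}). \tag{A11}$$

*Part 2.* For a constant $C_1\ge K$, call $i$ *good* if $\nu_i\ge1$ and $\nu_{i+1}\le C_1\nu_i$. Put $C_2:=K(C_1+2)$. Suppose the index $i$ with $C_2\le x_i/L<KC_2$ is good. Then the conclusion of (A11) fails, so $\hat\lambda<K^2C_2L$.

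For non-sparse errors, $\nu_i\ge1$ infinitely often and $\nu_i=O(K^{i/(2\beta)})$. Infinitely many $i$ are therefore good, since otherwise $\nu_i$ would eventually grow at least like $K^i$. Each large good $i$ is the relevant index for some $T$. This gives the subsequence.

For regular errors and large $K$, we have $\nu_i\asymp1$ if $\vartheta<1$, and $\nu_i\asymp K^{i/(2|d|)}$ if $\vartheta=1$. All large $i$ are then good for a suitable $C_1$.

*Part 3.* For large $j$, the $\delta_j$ satisfy a linear recursion of some order $m\ge1$ that can also be solved backwards. The maxima $s_j:=\max_{0\le k<m}|\delta_{j+k}|$ are thus positive, decay geometrically and satisfy $s_j\le Cs_{j+1}$. For large $K$, it follows that $1\le\nu_i\le Ci$ for all large $i$.

Let $n:=\lceil C_3\sqrt{\log L}\rceil$ and suppose $\hat\lambda\ge K^{2n+2}L$. There are $n$ consecutive indices $i\asymp L$ with $K^{n+1}\le x_i/L<K^{2n+1}$. For each of them, (A11) gives $\nu_{i+1}\ge K^n\nu_i/2$. Hence $(K^n/2)^n\le CL$, which is false for large $C_3$. ∎

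**Proof of Theorem 2.** *Parts 1–3.* By (A9), Proposition 1 and Theorem 1,
$$\pi_T^{\mathrm{AL}}\le \mathrm P(\mathcal H>L/C)+O(T^{-\kappa})=O(T^{-\kappa}).$$
By Lemmas 1 and A1, $J_\alpha\asymp\mathcal J(W)$ w.h.p., and $1/J_\alpha\preceq1$. Hence, w.h.p.,
$$\breve{\mathcal H}/C-1\le H_T(\hat\lambda)/J_\alpha\le C\breve{\mathcal H}+1 .$$
It follows that $\pi_T^{\mathrm{ALIE}}\le \mathrm P(\breve{\mathcal H}>L/C)+O(T^{-\kappa})$. If $\Lambda_T$ is one of the upper bounds in Proposition 1, then also
$$\pi_T^{\mathrm{ALIE}}\ge \mathrm P(\breve{\mathcal H}>C\Lambda_T)-O(T^{-\kappa}).$$
Theorem 1 evaluates both probabilities. The remainders are negligible because $\Lambda_T^{2/5}=o(L)$.

*Part 4.* Let $\mathcal S:=\{j:\delta_j\ne0\}$ and $\lambda_*:=T^{1/8}$. By Lemmas 2 and A2, $\mathcal A_{\lambda_*}=\mathcal S$ w.h.p. By (A6) and Lemma A1, $H_T(\lambda_*)/J_\alpha\preceq1$, so $y_{t-1}$ is inactive at $\lambda_*$. On $\mathcal S$ we have $|z_j|=\lambda_*/|U_j|=o(1)$. Thus $\mathrm{RSS}_{\lambda_*}$ exceeds the OLS residual sum of squares on $\mathcal S$ by $o(1)$, and
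$$\mathrm{RSS}_{\lambda_*}\le\sum_t\varepsilon_t^2+o(1).$$

Since $\|e(\hat\lambda)\|\preceq\sqrt p$, the set $\mathcal A:=\mathcal A_{\hat\lambda}$ contains $\mathcal S$. Put $h:=|\mathcal A\setminus\mathcal S|$. By Lemma A1,
$$\mathrm{RSS}_{\hat\lambda}\ge\sum_t\varepsilon_t^2-(1+o(1))\big(\tau^2+V_{\mathcal A}'\Gamma_{\mathcal{AA}}^{-1}V_{\mathcal A}\big).$$
If $y_{t-1}$ is selected, (A8) requires $\mathrm{RSS}_{\lambda_*}-\mathrm{RSS}_{\hat\lambda}\ge(1-o(1))(1+h)L$. As $\tau^2\le L/20$ w.h.p., this forces
$$V_{\mathcal A}'\Gamma_{\mathcal{AA}}^{-1}V_{\mathcal A}>0.9(1+h)L. \tag{A12}$$

For a fixed $\mathcal A\supseteq\mathcal S$, consider the unit sphere of the $\Gamma$-norm on vectors supported in $\mathcal A$. It has a $1/50$-net with at most $101^{|\mathcal A|}$ points. Under (A12), some net point $w$ has $w'V\ge x:=\{0.86(1+h)L\}^{1/2}$.

Six moments give $\max_t\|\mathbf u_t\||\varepsilon_t|\preceq T^{1/6}\sqrt p$. On one high-probability event, all these martingales therefore have conditional variance $1+o(1)$ and increments at most $m:=T^{\epsilon-1/3}\sqrt p$. For small $\epsilon$, we have $xm\to0$ uniformly in $h\le p$.

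By (A5), the probability that this event occurs and (A12) holds for some $\mathcal A\supseteq\mathcal S$ is at most
$$\sum_{h\ge0}p^h\,101^{|\mathcal S|+h}\,T^{-0.4(1+h)}=O(T^{-0.4}).\qquad∎$$

**Proof of Corollary 1.** Fix a small $\eta>0$. The classical small ball estimate $\log \mathrm P(\sup|W|\le\epsilon)\sim-\pi^2/(8\epsilon^2)$ shows that $\sup|W|\le(\eta L)^{-1/2}$ has probability at least $T^{-2\eta}$ for large $T$. On this event, $\mathcal H\ge\eta L/5$.

Remove an event of probability $O(T^{-\kappa})$, with $\kappa$ free of $\eta$. On what remains, Lemma A1 gives $J=o(1)$ uniformly, and $\hat\lambda\le CL$ along the subsequence in Proposition 1. By (A9), $y_{t-1}$ is then selected. The selection probability is thus at least $T^{-2\eta}-O(T^{-\kappa})$ along the subsequence. Let $\eta\downarrow0$. ∎

**Proof of Theorem 3.** For bounded $c$, both $\mathcal H_c$ and $1/|W_c|_*$ are tight. For $c\to\infty$, (A1) shows that $\mathcal H_c/c\to\frac12$ and that $\mathcal H_c/(c^2|W_c|_*)$ has a limit in $(0,\infty)$, both in probability.

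By Lemma A1, $H_T(\hat\lambda)=O_p(1+c)$ and $H_T(\hat\lambda)/J_\alpha=O_p(1+c^2)$. When $c\to\infty$, also $c^2J_\alpha/H_T(\hat\lambda)=O_p(1)$. Parts 1 and 2 follow from (A9), since $L/C\le\hat\lambda\le L^{1+o(1)}$ w.h.p.

For part 3, (A9) and Lemma A1 place the selection probability between $\mathrm P(\mathcal H_c>L^\upsilon+1)$ and $\mathrm P(\mathcal H_c>L^\upsilon-1)$, up to $O(T^{-\kappa})$. Theorems 1 and 2 give the claim for $c=0$, and (A1) gives the claim for $c\ge3L^\upsilon$. ∎
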